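\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\PP}{\mathbb P}

\begin{document}

\title{\bf A short proof of the optimal exponential bounds
in classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kerkyacharian, Tsybakov, Temlyakov, Picard and Koltchinskii described
the minimax probability that a binary classifier built from $n$
observations has excess risk at least $\lambda$. Under an entropy
condition and a margin condition with exponent $\alpha$, this
probability stays away from zero below a critical level of $\lambda$,
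and above that level its logarithm is of order
$-n\lambda^{(2+\alpha)/(1+\alpha)}$. We give a short proof. The upper
bounds need only Markov's inequality and finite union bounds. The two
lower bounds are two applications of the Cauchy--Schwarz inequality.
The proof also covers regression functions that equal $1/2$ with
positive probability, a case that the statement allows and the
original argument does not handle.
\end{abstract}

{\footnotesize {\bf AMS classification:} 62G08, 62H30, 68T10}

{\footnotesize {\bf Key words and phrases:} classification, excess
risk, margin condition, accuracy confidence function, change of measure}

\section{Introduction}

We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ with
law $P$, where $X$ lies in a measurable space $\cX$ and
$Y\in\{0,1\}$. Write $\mu_X$ for the law of $X$ and
$\eta(x)=P(Y=1\mid X=x)$ for the regression function. A measurable
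function $g$ defines the prediction rule $f_g=I_{\{g\ge1/2\}}$. The
Bayes rule $f^*=f_\eta$ minimizes the risk $R(f)=P(Y\ne f(X))$, and the
\emph{excess risk} of a rule $f:\cX\to\{0,1\}$ is
\begin{equation}\label{excess}
\cE(f)\triangleq R(f)-R(f^*)=\int_{\{f\ne f^*\}}|2\eta-1|\,d\mu_X .
\end{equation}
How small it can be made depends on the behavior of $\eta$ near $1/2$,
see Tsybakov \cite{T04} and Audibert and Tsybakov \cite{AT}.

\smallskip
{\bf Margin condition.} \emph{For some $0<\alpha<\infty$ and $C_M>0$,}
\begin{equation}\label{margin}
\mu_X\big(0<|\eta-1/2|\le t\big)\le C_Mt^\alpha,\qquad\forall\,t>0.
\end{equation}

For a class $\cM$ of laws $P$, the minimax \emph{accuracy confidence
function} is
$$
AC_n(\cM,\lambda)\triangleq\inf_{\hat f_n}\sup_{P\in\cM}
\PP\big(\cE(\hat f_n)\ge\lambda\big),
$$
where $\hat f_n$ ranges over all classifiers and $\PP$ is the law of
the sample. Kerkyacharian \emph{et al.}\ \cite{K} studied it under a
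margin assumption together with one of two complexity assumptions:
\begin{itemize}
\item[(a)] the regression functions have sup-norm entropy
$O(\eps^{-r})$, $r>0$;
\item[(b)] the Bayes rules have $L_1$ bracketing entropy
$O(\eps^{-\rho})$, $0<\rho<1$; in this case put $r=\alpha\rho$.
\end{itemize}
The exact definitions are recalled in Sections \ref{sec:reg} and
\ref{sec:bayes}. Set
$$
\gamma=\frac{2+\alpha}{1+\alpha},\qquad
\lambda_n=n^{-\frac{1+\alpha}{2+\alpha+r}} .
$$
Their main theorem, with the prefactors obtained below, reads as
follows. Every class of either type satisfies
\begin{equation}\label{main1}
AC_n(\cM,\lambda)\le 2\exp(-cn\lambda^\gamma),
\qquad\lambda\ge D\lambda_n,
\end{equation}
and there are classes of both types for which
\begin{align}
AC_n(\cM,\lambda)&\ge p_0,&&0<\lambda\le D'\lambda_n,\label{main2}\\
AC_n(\cM,\lambda)&\ge\tfrac14\exp(-Cn\lambda^\gamma),
&&0<\lambda\le\lambda_0.\label{main3}
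\end{align}
The constants are positive and do not depend on $n$ or $\lambda$. In
particular, if $\cM$ consists of all laws that satisfy \eqref{margin}
and have $\eta$ in a H\"older class of smoothness $\beta$ on
$[0,1]^d$, then
\begin{equation}\label{holder}
-\frac{\log AC_n(\cM,\lambda)}{n}\asymp\lambda^{\frac{2+\alpha}{1+\alpha}},
\qquad Dn^{-\frac{1+\alpha}{2+\alpha+d/\beta}}\le\lambda\le\lambda_0 .
\end{equation}

We prove \eqref{main1}--\eqref{holder}. As in \cite{K}, the
classifiers do not depend on $\lambda$, so integrating their tails and
using \eqref{main2} gives the minimax rate $\lambda_n$ for the expected
excess risk. The only outside result we use is the entropy of a
H\"older class, which is needed to deduce \eqref{holder}. The proof
differs from that of \cite{K} in three places.

\emph{Lower bounds.} The original argument extracts a
Varshamov--Gilbert code from a hypercube of laws, applies a
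Kullback--Leibler bound for many hypotheses, and converts $L_1$
distance into excess risk. We omit all three steps. We compare the
whole hypercube with its center, and the moments of orders $2$ and $-1$
of one likelihood ratio give \eqref{main2} and \eqref{main3}. They
even show that $p_0$ can be replaced by a quantity tending to $1$.

\emph{Upper bound under} (b). The original argument combines a
bracketing maximal inequality with the localization theorem
\cite[Theorem 4.3]{Kol}, which rests on Talagrand's concentration
inequality; see also Massart and N\'ed\'elec \cite{MN}. We use one union
bound over the links of a finite chain. Each link keeps its own
variance term, so that no peeling or fixed point is needed.

\emph{Upper bound under} (a). The original argument bounds
$\mu_X(f\ne f^*)$ by a power of $\cE(f)$ and then uses Bernstein's
inequality. That bound fails if $\mu_X(\eta=1/2)>0$, which
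\eqref{margin} permits, and then the classifier of
\cite[Theorem 1]{K} need not attain \eqref{main1}
(Remark~\ref{rem:ties}). A different selection from the same net makes
this step unnecessary. Remark~\ref{rem:erm} treats the original
classifier when $\mu_X(\eta=1/2)=0$. All comments on \cite{K} refer to
its arXiv version.

The ingredients have earlier sources. The selection rule in
Section~\ref{sec:reg} is the disagreement-based regression of Amortila,
Cao and Krishnamurthy \cite{ACK}, designed for covariate shift.
Inequality \eqref{dbr} is a form of their main theorem, and we prove it
along their lines. Lemma~\ref{lem:comp} adapts \cite[(1.8)]{AT}.
Chaining with brackets is classical, see Alexander \cite{Al}. For
variance-sensitive chaining in classification see Audibert \cite{Au}
and Audibert and Bousquet \cite{AB}, and for localization through a
quadratic term see Liang \emph{et al.}\ \cite{LRS}. Venkataramanan and
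Johnson \cite{VJ} obtain strong converses by comparison with a law under
which parameter and data are independent. Packing sets are avoided in
\cite{DW,CGZ}, and the second inequality in \eqref{cs} is a case of the
H\"older bound in Esposito \cite[Remark 3.11]{E}. The first inequality
in \eqref{cs} takes the place of the separate two-point argument that
Ma \emph{et al.}\ \cite{MVS} use for small probabilities. The bump
functions and the marginal in Section~\ref{sec:holder} follow
\cite{AT,K}. Our contribution is to combine these ideas into a short and
complete proof.

\section{Two preliminary inequalities}

For a function $u$ of $(x,y)$, let $Pu$ be its expectation and $P_nu$
its sample mean. With $\ell_f(x,y)=I_{\{f(x)\ne y\}}$ we have
$R(f)=P\ell_f$, and the empirical risk is $R_n(f)=P_n\ell_f$. For
$\eps>0$ put
$$
[z]_\eps\triangleq z\,I_{\{|z|>4\eps\}} .
$$

\begin{lemma}\label{lem:comp}
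Assume \eqref{margin}. If $\|\bar\eta-\eta\|_\infty\le\eps$ and
$t\ge5\eps$, then for every measurable $g$,
$$
\cE(f_g)\le 2C_Mt^{1+\alpha}+\frac4t\int[g-\bar\eta]_\eps^2\,d\mu_X .
$$
\end{lemma}

\begin{proof}
Let $\Delta=|\eta-1/2|$. The set $\{\Delta\le t\}$ contributes at most
$2C_Mt^{1+\alpha}$ to \eqref{excess}. Where $\Delta>t$ and
$f_g\ne f^*$, we have $|g-\bar\eta|\ge\Delta-\eps>4\Delta/5>4\eps$, and
hence $[g-\bar\eta]_\eps^2\ge\Delta^2/2\ge t|2\eta-1|/4$.
\end{proof}

The next lemma is the usual Chernoff bound. The upper bounds use no
other deviation inequality.

\begin{lemma}\label{lem:dev}
If $|u|\le1$, $0<\theta\le1$ and $s>0$, then
$$
\PP\big(P_nu>Pu+\theta Pu^2+s\big)\le e^{-n\theta s}.
$$
\end{lemma}

\begin{proof}
Since $e^z\le1+z+z^2$ for $|z|\le1$, we have
$Pe^{\theta u}\le\exp(\theta Pu+\theta^2Pu^2)$. Apply Markov's
inequality to $\exp(n\theta P_nu)$.
\end{proof}

\section{Upper bound under an entropy condition on the regression
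function}\label{sec:reg}

Given positive $r,\alpha,C_M,B$, let $\cM(r,\alpha)$ be a class of laws
with two properties.
{\it
\begin{itemize}
\item[(i)] Condition \eqref{margin} holds.
\item[(ii)] The function $\eta$ lies in a known class $\cU$ that has,
for each $\eps>0$, a sup-norm $\eps$-net with at most
$\exp(B\eps^{-r})$ elements.
\end{itemize}
}
Take $\eps=n^{-1/(2+\alpha+r)}$ and such a net $\cN$. By truncation we
may assume that its elements have values in $[0,1]$. For $g,h\in\cN$ let
$$
T(g,h)=\frac1n\sum_{i=1}^n
\big\{(Y_i-g(X_i))^2-(Y_i-h(X_i))^2\big\}\,
I_{\{|g(X_i)-h(X_i)|>4\eps\}} .
$$
Note that $T(g,h)=-T(h,g)$. The classifier is
$\hat f_{n,1}=f_{\hat\eta}$, where $\hat\eta$ minimizes
$\max_{h\in\cN}T(g,h)$ over $g\in\cN$.

\begin{theorem}\label{th:reg}
There are $c,D>0$, depending only on $r,\alpha,C_M,B$, such that
$$
\sup_{P\in\cM(r,\alpha)}\PP\big(\cE(\hat f_{n,1})\ge\lambda\big)
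\le\exp(-cn\lambda^\gamma),
\qquad\lambda\ge Dn^{-\frac{1+\alpha}{2+\alpha+r}} .
$$
\end{theorem}

\begin{proof}
Define $t$ by $\lambda=(2C_M+33)t^{1+\alpha}$ and put $s=t^{2+\alpha}$.
As $\lambda\ge D\eps^{1+\alpha}$, a large $D$ ensures that $t\ge5\eps$
and $\log|\cN|\le Bn\eps^{2+\alpha}\le ns/32$.

Choose $\bar\eta\in\cN$ with $\|\bar\eta-\eta\|_\infty\le\eps$, and let
$w_h=[h-\bar\eta]_\eps$. Then $T(\bar\eta,h)=P_nu$ for
$u=w_h\,(2y-\bar\eta-h)$, and $|u|\le\min(1,2|w_h|)$. Since
$4\eps|w_h|\le w_h^2$,
$$
Pu=2P\big(w_h(\eta-\bar\eta)\big)-Pw_h^2\le-\tfrac12Pw_h^2 .
$$
Apply Lemma~\ref{lem:dev} with $\theta=1/16$. Outside an event of
probability at most $|\cN|e^{-ns/16}\le e^{-ns/32}$, we get
$$
T(\bar\eta,h)\le s-\tfrac14Pw_h^2\qquad\text{for all }h\in\cN .
$$
By antisymmetry and the definition of $\hat\eta$, it follows that
\begin{equation}\label{dbr}
\tfrac14Pw_{\hat\eta}^2\le s+T(\hat\eta,\bar\eta)
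\le s+\max_{h\in\cN}T(\bar\eta,h)\le2s .
\end{equation}
Lemma~\ref{lem:comp} now gives
$\cE(\hat f_{n,1})\le(2C_M+32)t^{1+\alpha}<\lambda$. Since $s$ is a
constant multiple of $\lambda^\gamma$, the theorem follows.
\end{proof}

The next two remarks are not needed for the main theorem. They concern
the classifier $\tilde f_n$ of \cite{AT,K}, which minimizes $R_n(f_g)$
over $g$ in a minimal net $\cN\subset\cU$.

\begin{remark}\label{rem:ties}
Theorem~\ref{th:reg} is false for $\tilde f_n$. Let $r<\alpha$,
$\cX=\{0,1\}$, $\eta(x)=(1+x)/2$, $\cU=\{\eta,0\}$ and
$\mu_X(\{1\})=n^{-1/2}$. For large $n$, \eqref{margin} holds and
$\cN=\cU$, so $\tilde f_n$ is the constant rule given by the majority
label. The labels have mean $(1+n^{-1/2})/2$. By the central limit
theorem, with probability tending to $\Phi(-1)>0$ the majority is $0$
and $\cE(\tilde f_n)=n^{-1/2}$. But $\lambda=n^{-1/2}$ is eventually in
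the range of the theorem, and $n\lambda^\gamma\to\infty$.
\end{remark}

\begin{remark}\label{rem:erm}
It does hold for $\tilde f_n$ over the laws with $\mu_X(\eta=1/2)=0$.
Write $\lambda=(6C_M+3)t^{1+\alpha}\le1$, where $t\ge\eps$ for large
$D$. We have $f_{\bar\eta}=f^*$ on $\{|\eta-1/2|>t\}$, and the
complement of this set now has measure at most $C_Mt^\alpha$. Hence
$u=\ell_{f_{\bar\eta}}-\ell_f$ satisfies
$$
Pu\le2C_Mt^{1+\alpha}-\cE(f),\qquad
tPu^2\le C_Mt^{1+\alpha}+\cE(f)/2 .
$$
If $\cE(f)\ge\lambda$, Lemma~\ref{lem:dev} with $\theta=t$ and
$s=t^{1+\alpha}$ gives $\PP(P_nu\ge0)\le\exp(-nt^{2+\alpha})$. Sum over
the net as before.
\end{remark}

\section{Upper bound under an entropy condition on the Bayes
classifier}\label{sec:bayes}

Let $0<\rho<1$, $0<\alpha\le\infty$ and $\varkappa=1+1/\alpha$. Then
$$
\gamma=2-1/\varkappa,\qquad
\lambda_n=n^{-\varkappa/(2\varkappa-1+\rho)},
$$
and these formulas serve as definitions when $\alpha=\infty$. An
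$\eps$-bracket is a set $\{f:f^-\le f\le f^+\}$ with
$\int(f^+-f^-)\,d\mu_X\le\eps$. Following \cite{K}, let
$\cM^*(\rho,\alpha)$ be a class of laws with the properties below, for
some $c_M,B>0$.
{\it
\begin{itemize}
\item[(i)] For every measurable $G\subset\cX$,
\begin{equation}\label{margin2}
\int_G|2\eta-1|\,d\mu_X\ge c_M\,\mu_X(G)^\varkappa .
\end{equation}
\item[(ii)] The rule $f^*$ lies in a known class $\cF$ of prediction
rules that can be covered, for each $\eps>0$, by at most
$\exp(B\eps^{-\rho})$ $\eps$-brackets.
\end{itemize}
}
This includes the case where $d\mu_X/d\mu\le c_\mu$ and $\cF$ has
bracketing entropy at most $B'\eps^{-\rho}$ in $L_1(\mu)$: take
$B=B'c_\mu^\rho$. Let $\hat f_{n,2}$ minimize $R_n$ over $\cF$.

\begin{theorem}\label{th:bayes}
There are $c,D>0$, depending only on $\rho,\alpha,c_M,B$, such that
$$
\sup_{P\in\cM^*(\rho,\alpha)}\PP\big(\cE(\hat f_{n,2})\ge\lambda\big)
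\le2\exp(-cn\lambda^\gamma),\qquad\lambda\ge D\lambda_n .
$$
\end{theorem}

\begin{proof}
We may assume $\lambda\le1$. Put $\delta=(\lambda/c_M)^{1/\varkappa}$.
Taking $G=\cX$ in \eqref{margin2} shows that $c_M\le1$, so
$\delta\ge\lambda^{1/\varkappa}\ge\lambda$. For $k\ge0$ let
$$
\delta_k=2^{-k}\delta,\qquad a_k=a\,2^{-k(1-\rho)/2},\qquad
\tau=\frac{na^2\lambda^2}{2\delta}=cn\lambda^\gamma,
$$
with $a=a(\rho)$ chosen so that $\sum_{k\ge0}a_k=1/10$. If $D$ is large,
then $\tau\ge(2B+1/\rho)\lambda^{-\rho/\varkappa}$, and thus
$\tau\ge2B\delta^{-\rho}$ and $\tau\rho\ge1$. Let $J$ be the first index
with $\delta_J\le\lambda/2$. Note that $\delta_J>\lambda/4$.

For each $0\le k\le J$, fix a cover of $\cF$ by $\delta_k$-brackets as in
(ii), with endpoints truncated to $[0,1]$. Given $f\in\cF$, pick a
bracket $[f_k^-,f_k^+]$ of this cover that contains $f$, and put
$l_k=y(1-f_k^+)+(1-y)f_k^-$. Then
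\begin{equation}\label{lower}
0\le l_k\le\ell_f,\qquad P(\ell_f-l_k)\le\delta_k .
\end{equation}
Set $l_{-1}=\ell_{f^*}$ and $v_k=l_{k-1}-l_k$, so that $|v_k|\le1$. As
$f$ varies, $v_k$ ranges over at most
$\exp(2B\delta_k^{-\rho})\le\exp(\tau2^{k\rho})$ functions. Apply
Lemma~\ref{lem:dev} to each of them with
$\theta=a_k\lambda/\delta_k\le1$ and $s=a_k\lambda$, for which
$n\theta s=2\tau2^{k\rho}$. We obtain
\begin{equation}\label{links}
(P_n-P)v_k\le a_k\lambda\big(1+Pv_k^2/\delta_k\big)
\qquad\text{for all }f\in\cF,\ 0\le k\le J,
\end{equation}
outside an event of probability at most
$$
\sum_{k\ge0}e^{-\tau2^{k\rho}}
\le\sum_{k\ge0}e^{-\tau(1+k\rho\log2)}\le2e^{-\tau}.
$$

Suppose that \eqref{links} holds, and let $f\in\cF$ have
$\cE(f)\ge\lambda$. By \eqref{margin2},
$$
P|\ell_f-\ell_{f^*}|=\mu_X(f\ne f^*)
\le\delta\,(\cE(f)/\lambda)^{1/\varkappa}\le\delta\,\cE(f)/\lambda .
$$
This, \eqref{lower} and the triangle inequality give
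$Pv_k^2\le P|v_k|\le3\delta_k\cE(f)/\lambda$ for $0\le k\le J$. So the
right side of \eqref{links} is at most $4a_k\cE(f)$. Summing over $k$,
\begin{align*}
R_n(f^*)-R_n(f)\le P_n(\ell_{f^*}-l_J)
&\le P(\ell_{f^*}-l_J)+\tfrac25\cE(f)\\
&\le-\cE(f)+\tfrac12\lambda+\tfrac25\cE(f)<0 .
\end{align*}
Since $f^*\in\cF$, such an $f$ cannot minimize $R_n$.
\end{proof}

Theorems \ref{th:reg} and \ref{th:bayes} prove \eqref{main1}.

\section{Minimax lower bounds}

\subsection{An inequality for hypercubes of distributions}

\begin{theorem}\label{th:cube}
Let $A_1,\dots,A_b$ be disjoint sets with $\mu_X(A_j)=m/b>0$, and let
$0<t\le1/4$. For $\sigma\in\{-1,1\}^b$, let $P_\sigma$ have marginal
$\mu_X$ and regression function equal to $1/2+t\sigma_j$ on $A_j$.
Assume that outside $\bigcup_jA_j$ these regression functions coincide
$\mu_X$-almost everywhere. Then every classifier satisfies
$$
\max_\sigma\PP_\sigma\Big(\cE(\hat f_n)\ge\frac{mt}2\Big)
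\ge\max\Big\{\tfrac14e^{-6nmt^2},\ 1-e^{3nmt^2-b/16}\Big\},
$$
where the sample law and the excess risk both refer to $P_\sigma$.
\end{theorem}

\begin{proof}
Let $P_0$ be the law obtained by setting every $\sigma_j$ to $0$. Draw
$\sigma$ uniformly from $\{-1,1\}^b$. Under $\mathbf P$, draw the sample
from $P_\sigma$. Under $\mathbf Q$, draw it from $P_0$, independently of
$\sigma$. The density $\Lambda=d\mathbf P/d\mathbf Q$ is a product of $n$
factors. Under $\mathbf Q$ they are independent, and each takes the
values $1+2t$, $1-2t$, $1$ with probabilities $m/2$, $m/2$, $1-m$.
Therefore
$$
E_{\mathbf Q}\Lambda^2=(1+4mt^2)^n,\qquad
E_{\mathbf Q}\Lambda^{-1}=\Big(1+\frac{4mt^2}{1-4t^2}\Big)^n,
$$
and both are at most $e^{6nmt^2}$.

Let $z_j\in[-1,1]$ be the $\mu_X$-average of $2\hat f_n-1$ over $A_j$,
and let $S=b^{-1}\sum_j\sigma_jz_j$. The classifier differs from the
Bayes rule of $P_\sigma$ on a fraction $(1-\sigma_jz_j)/2$ of $A_j$.
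Hence $\cE(\hat f_n)\ge mt(1-S)$, and it suffices to bound
$\mathbf P(W)$ from below for $W=\{S\le1/2\}$.

Under $\mathbf Q$ the signs are independent of $(z_1,\dots,z_b)$. Thus
$\mathbf Q(W)\ge1/2$ by symmetry, and
$$
\mathbf Q(W^c)\le e^{-b/4}E_{\mathbf Q}e^{bS/2}
\le e^{-b/4}\cosh^b(1/2)\le e^{-b/8}.
$$
The two claims now follow from the Cauchy--Schwarz inequalities
\begin{equation}\label{cs}
\mathbf Q(W)^2\le\mathbf P(W)\,E_{\mathbf Q}\Lambda^{-1},\qquad
\mathbf P(W^c)^2\le\mathbf Q(W^c)\,E_{\mathbf Q}\Lambda^2 .
\end{equation}
\end{proof}

\subsection{Application to H\"older regression functions}
\label{sec:holder}

Let $\beta,L>0$, and let $\nu$ be the largest integer strictly below
$\beta$. The H\"older class $\Sigma(\beta,L)$ consists of the $\nu$ times
continuously differentiable functions $g$ on $[0,1]^d$ with
$|g(x')-g_x(x')|\le L\|x'-x\|^\beta$ for all $x,x'$. Here $g_x$ is the
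Taylor polynomial of $g$ of degree $\nu$ at $x$. Denote by
$\cM'(\alpha,\beta)$ the class of all laws that satisfy \eqref{margin}
and have $\eta\in\Sigma(\beta,L)$. Put $r=d/\beta$.

\begin{theorem}\label{th:holder}
The class $\cM'(\alpha,\beta)$ satisfies \eqref{main2} and
\eqref{main3}, with constants depending only on $\alpha,\beta,L,d,C_M$.
Moreover, $p_0$ may be replaced by $1-\exp(-c\lambda^{-r/(1+\alpha)})$.
For each $\lambda$, these bounds already hold for a subclass with a
single marginal $\mu_X^*$.
\end{theorem}

As in \cite{K}, the marginal $\mu_X^*$ depends on $\lambda$.

\begin{proof}
Fix an infinitely differentiable $\psi:\mathbb R^d\to[0,1]$ with compact
support in $(0,1)^d$ and equal to $1$ on $[1/4,3/4]^d$. For an integer
$q\ge1$ and signs $\sigma_j$ indexed by the $b=q^d$ points
$j\in\{0,\dots,q-1\}^d$, let
$$
\Psi_\sigma(z)=\sum_j\sigma_j\psi(z-j),\qquad
\eta_\sigma(x)=\frac12+t\,\Psi_\sigma(qx).
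$$
The summands have disjoint supports, so each derivative of $\Psi_\sigma$
is bounded uniformly in $q$ and $\sigma$. Its Taylor remainder of degree
$\nu$ at distance $h$ is therefore at most
$K\min(h^\nu,h^{\nu+1})\le Kh^\beta$, with $K=K(\beta,d)$. Thus
$\eta_\sigma\in\Sigma(\beta,L)$ whenever $Ktq^\beta\le L$. Given
$\lambda$, choose
$$
t=(2\lambda/C_M)^{1/(1+\alpha)},\qquad m=C_Mt^\alpha,\qquad
q=\big\lfloor(L/(Kt))^{1/\beta}\big\rfloor .
$$
For $\lambda\le\lambda_0$ with $\lambda_0$ small, we have $t\le1/4$,
$m\le1$ and $q\ge1$.

Let $\mu_X^*$ spread mass $m$ uniformly over the cubes
$A_j=(j+[1/4,3/4]^d)/q$. Let it spread mass $1-m$ uniformly over the part
of $[0,1]^d$ where all $\psi(qx-j)$ vanish, which has positive volume.
Then $|\eta_\sigma(X)-1/2|$ equals $t$ with probability $C_Mt^\alpha$
and $0$ otherwise. So \eqref{margin} holds, and Theorem~\ref{th:cube}
applies with
$$
mt/2=\lambda,\qquad mt^2\asymp\lambda^\gamma,\qquad
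b\asymp\lambda^{-r/(1+\alpha)} .
$$
Its first bound is \eqref{main3}. If $\lambda\le D'\lambda_n$ with
$D'\le\lambda_0$ small enough, then $3nmt^2\le b/32$, and its second
bound is at least $1-e^{-b/32}\ge1-e^{-1/32}$.
\end{proof}

By the theorem of Kolmogorov and Tikhomirov \cite{KT}, the
$[0,1]$-valued members of $\Sigma(\beta,L)$ have, for each $\eps>0$, a
sup-norm $\eps$-net with at most $\exp(B\eps^{-d/\beta})$ elements, where
$B=B(\beta,L,d)$. So $\cM'(\alpha,\beta)$ is a class of type (a), and
every $r>0$ arises in this way. Theorems \ref{th:reg} and
\ref{th:holder} give
$$
cn\lambda^\gamma\le-\log AC_n(\cM'(\alpha,\beta),\lambda)
\le Cn\lambda^\gamma+\log4,\qquad D\lambda_n\le\lambda\le\lambda_0 .
$$
Since $n\lambda^\gamma\ge D^\gamma$ in this range, \eqref{holder}
follows.

\subsection{Application to a class of Bayes classifiers}

The laws just constructed give positive mass to $\{\eta=1/2\}$, so they
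violate \eqref{margin2}. To match Theorem~\ref{th:bayes} we use a
discrete example.

\begin{proposition}
For all $0<\rho<1$ and $0<\alpha\le\infty$, some class
$\cM^*(\rho,\alpha)$ satisfies \eqref{main2} and \eqref{main3}.
\end{proposition}

\begin{proof}
Let $\cX$ be the disjoint union of sets $\cX_k$, $k\ge1$, where $\cX_k$
has $\lceil2^{k\rho}\rceil$ points of equal mass and
$\mu_X(\cX_k)=2^{-k}$. Let $\cF$ contain all prediction rules.
Prescribing a rule on $\cX_1,\dots,\cX_k$ defines a $2^{-k}$-bracket, so
the entropy condition holds with some $B=B(\rho)$. Take all laws with
this marginal that satisfy \eqref{margin2} with $c_M=2^{-\varkappa}$.

For $\lambda\le\lambda_0=2^{-\varkappa}/8$, let $k\ge1$ be the largest
integer for which $m=2^{-k}$ satisfies $m^\varkappa/8\ge\lambda$. Put
$t=m^{\varkappa-1}/4$. Let the $A_j$ be the points of $\cX_k$, with
$\eta_\sigma=1/2+t\sigma_j$ on $A_j$ and $\eta_\sigma=1$ off $\cX_k$.
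Given $G\subset\cX$, write $u=\mu_X(G\cap\cX_k)\le m$ and
$v=\mu_X(G\setminus\cX_k)$. Then
$$
\int_G|2\eta_\sigma-1|\,d\mu_X=\tfrac12m^{\varkappa-1}u+v
\ge\tfrac12(u^\varkappa+v^\varkappa)\ge2^{-\varkappa}(u+v)^\varkappa,
$$
so these laws belong to the class. We have $mt/2\ge\lambda$,
$mt^2\asymp\lambda^\gamma$ and $b\asymp\lambda^{-\rho/\varkappa}$. Again
$3nmt^2\le b/32$ when $\lambda\le D'\lambda_n$ with $D'$ small, and
Theorem~\ref{th:cube} gives both bounds.
\end{proof}

\end{document}
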